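# Training Data Reconstruction from Depth: Kinks in the Weights of Deep ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether training inputs can be computed from the final weights of a network trained with standard weight decay, by an attacker who knows neither the data distribution nor the initialization. For deep ResNets of fixed width with one matrix per block, the answer depends on the smoothness of the activation. If it has a kink, as the ELU does, each example leaves a kink in the sequence of weights at the layer where one of its neurons changes sign, and a finite difference across layers reveals the example. For almost every regression dataset and large enough depth, this attack recovers every example with a sign change, from every bounded stationary point, with no false positives. For $N$ i.i.d. inputs, depth $O(N)$ and polynomial precision suffice to recover all but $\delta N$ of the examples with a non-degenerate sign change. We prove that linear depth is necessary at polynomial precision, and we nearly determine the precision required. For smooth activations such as tanh, the weights can be rounded at any polynomial precision so that no attack recovers more than $o(N)$ inputs.

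## 1 Introduction

Trained networks are often released while their training sets are meant to stay private, yet little is proved about how much of the data can be computed from the weights.

The empirical evidence of leakage is strong. Haim et al. [1] recovered training images by searching for a dataset that makes the released weights stationary, and Buzaglo et al. [2] extended this to weight decay. The search is non-convex and comes with no guarantee.

Most guarantees concern models that are linear in their parameters [3, 4, 5] or shallow polynomial networks [6]. Iurada et al. [4] propose a law of data reconstruction: $N$ inputs in dimension $w$ can be recovered once the number of parameters is well above $Nw$. They support it with identifiability results for random features and with experiments that include deep ResNets.

For networks that learn features, the results are mixed. Smorodinsky et al. [7] give a provable attack on shallow networks with scalar inputs. Refael et al. [8] show that, without prior knowledge, the stationarity equations can have solutions far from the data. Closest to us, Tansley and Cartis [9] prove identifiability for wide networks when weight decay is anchored at a known random point. Under standard weight decay they find non-uniqueness in small networks, and their blind search recovers no example even in larger ones. This leaves open whether any efficient attack without a prior provably succeeds on a deep feature-learning network trained with standard weight decay, and whether $O(N)$ parameters are enough for it.

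In this paper we answer both questions positively for ResNets with one trained matrix per block and a kinked $C^1$ activation. The width equals the input dimension and does not grow with $N$. We do not assume that the stationary point is a minimizer or that it is close to the initialization. We also prove lower bounds against all attackers, which match in depth and nearly match in precision.

We use the Hamiltonian form of the stationarity equations, derived by Owhadi [10] and written for blocks of this type by Jacot and Kaiser [11]. Three other ideas have precedents. Breakpoints reveal training points in [7], and finite differences across kinks reveal weights in model extraction [12], in both cases in input space. Differences between consecutive neurons isolate examples in a gradient attack of Fowl et al. [13], which requires a maliciously designed layer.

## 2 Deep ResNets with Weight Decay

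Fix a width $w\ge2$ and a depth $L$, and let $h=1/L$. Write $\phi(a)=(\sigma(a_1),\dots,\sigma(a_w),1)$. The activations of example $i\in\{1,\dots,N\}$ are
$$a^i_0=x_i\in\mathbb R^w,\qquad a^i_{\ell+1}=a^i_\ell+h\,\dot a^i_\ell,\qquad \dot a^i_\ell=W_\ell\,\phi(a^i_\ell),$$
for $w\times(w+1)$ matrices $W_0,\dots,W_{L-1}$. A second superscript denotes a coordinate, as in $a^{ij}_\ell$. Matrix norms are Frobenius norms, and $\|W\|_\infty=\max_\ell\|W_\ell\|$. The training objective is
$$\mathcal L(W)=\frac1N\sum_i\mathcal C(a^i_L,y_i)+\frac{\lambda h}{2}\sum_\ell\|W_\ell\|^2 .$$
The square loss is $\mathcal C(a,y)=\frac12|a-y|^2$.

**Activation:** We assume that $\sigma$ agrees on $(-\infty,0]$ and $[0,\infty)$ with two *branches* $\sigma_-,\sigma_+\in C^\infty(\mathbb R)$. Their derivatives of every positive order are bounded, and each has positive slope on its closed half-line. The *order* $r\ge1$ of the kink is the first index with $\sigma_-^{(r)}(0)\neq\sigma_+^{(r)}(0)$. ELU and softsign have $r=2$. Leaky ReLU and SELU have $r=1$.

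### 2.1 Stationary Points

Define the backward variables by $b^i_L=-\lambda^{-1}\nabla\mathcal C(a^i_L,y_i)$ and
$$b^{ij}_\ell=b^{ij}_{\ell+1}+h\,\sigma'(a^{ij}_\ell)\,d^{ij}_\ell,\qquad d^{ij}_\ell=(W_\ell^Tb^i_{\ell+1})_j .$$
The chain rule gives
$$\nabla_{W_\ell}\mathcal L=\lambda h(W_\ell-G_\ell),\qquad G_\ell=\frac1N\sum_i b^i_{\ell+1}\phi(a^i_\ell)^T .$$

Fix a bound $R$. For $\epsilon\le 1/2$, we call $W$ *$\epsilon$-stationary* if
$$\|W-G\|_\infty\le\epsilon,\qquad h\sum_\ell\|W_\ell\|^2\le R^2,\qquad |x_i|,|b^i_L|\le R\ \text{ for all }i.$$
The attacker sees a *release* of $W$, meaning any $\hat W$ with $\|\hat W-W\|_\infty\le\epsilon$. Thus $\epsilon$ covers both optimization error and rounding.

Unless stated otherwise, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $w,\sigma,R$, and $L$ exceeds such a constant.

**The case $r=1$:** Here $\sigma'(0)$ may be any value between the two slopes, and we need an extra hypothesis. We add to the definition of $\epsilon$-stationarity that each pair $(i,j)$ has at most $R$ layers with $a^{ij}_\ell a^{ij}_{\ell+1}\le0$. Nothing of this kind is assumed for $r\ge2$.

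*Remark.* For $r\ge2$, the square loss, bounded data and fixed $\lambda$, gradient descent finds such points. In the norm $(h\sum_\ell\|W_\ell\|^2)^{1/2}$, the gradient is $\lambda(W-G)$. By Grönwall's inequality it is Lipschitz on bounded sets, uniformly in $N$ and $L$. From a bounded initialization and with a small constant step, the descent lemma therefore gives an $\epsilon$-stationary iterate within $O(L/\epsilon^2)$ steps, for some $R$ independent of $N$ and $L$.

### 2.2 Hamiltonian Dynamics

In the continuous depth variable $p=\ell h$, stationarity becomes the closed system [10, 11]
$$\partial_pa^i=G\phi(a^i),\qquad \partial_pb^{ij}=-\sigma'(a^{ij})(G^Tb^i)_j,\qquad G=\frac1N\sum_ib^i\phi(a^i)^T. \tag{1}$$
It is Hamiltonian, with conserved energy $\frac N2\|G\|^2$.

The vector field in (1) is smooth except on the hyperplanes $a^{ij}=0$. The weights are therefore smooth in $p$ until some neuron changes sign on some example. The leading singularity at that depth involves this example alone, because the others feel the event only through an integral of the weights.

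### 2.3 Kinks in the Weights

We now make this precise at finite depth. Let $I$ be an interval of layers starting at $\ell_0$, of length $t_I=h|I|$. A pair $(i,j)$ *switches* on $I$ if $\min_Ia^{ij}\le0\le\max_Ia^{ij}$. Its *load* is
$$\nu^{ij}(I)=\max_{\ell\in I}|\dot a^{ij}_\ell|^{r-1}$$
if it switches (with $0^0=1$), and zero otherwise. Put $\bar\nu(I)=\frac1N\sum_{i,j}\nu^{ij}(I)$.

Let $\sigma^{ij}$ be the branch given by the sign of $a^{ij}_{\ell_0}$, or either branch if this is zero. The departure from that branch is measured by
$$u^{ij}_\ell=(\sigma-\sigma^{ij})(a^{ij}_\ell),\qquad v^{ij}_\ell=h\sum_{q=\ell_0}^{\ell}(\sigma-\sigma^{ij})'(a^{ij}_q).$$

**Proposition 1.** *Fix $k\ge1$ and let $W$ be $\epsilon$-stationary. On $I$ we have $|u^{ij}|,|v^{ij}|\le Ct_I^r\nu^{ij}(I)$ and*
$$W_\ell=P(\ell h)+\frac1N\sum_{i,j}\Big[u^{ij}_\ell\,b^i_{\ell_0}e_j^T-v^{ij}_\ell\,d^{ij}_{\ell_0}\,e_j\phi(a^i_{\ell_0})^T\Big]+O\big(t_I^k+t_I^{r+1}\bar\nu(I)+\epsilon\big),$$
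*where $P$ is a polynomial of degree less than $k$ with bounded coefficients. The constants may depend on $k$.*

A switch of $(i,j)$ thus writes the whole feature vector $\phi(a^i)$ into row $j$. The last feature equals $1$, which fixes the unknown scale.

## 3 Reconstruction from Differences Across Layers

The attack has two parameters, a stride $m\geq 1$ and a threshold $\theta$. Set $t=mh$ and $k=r+3$. For each *window* $I_n=\{nm,\dots,(n+k)m\}$ contained in $\{0,\dots,L-1\}$, it takes three steps.

**Difference:** Compute
$$M_n=\frac N{t^r}\sum_{q=0}^k(-1)^{k-q}\binom kq\hat W_{(n+q)m}.$$

**Read:** For each row $j$ with $|M_n[j,w+1]|\ge\theta$, set $\hat a^j=0$ and
$$\hat a^{j'}=\sigma^{-1}\big(M_n[j,j']\,/\,M_n[j,w+1]\big)\qquad(j'\ne j,\ j'\le w).$$
Skip the row if this is undefined.

**Rewind:** Apply $\hat a\leftarrow\hat a-h\hat W_\ell\phi(\hat a)$ for $\ell=nm-1,\dots,0$, and return the result.

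The output depends on $\theta$ and $N$ only through $\theta/N$. Each returned point costs at most one pass through the network.

Example $i$ has a *sign change* at $(\ell,j)$ if $a^{ij}_\ell a^{ij}_{\ell+1}\le0$. It is *$\eta$-exposed* if some sign change satisfies
$$\eta\le\ell h\le1-\eta,\qquad |\dot a^{ij}_\ell|\ge\eta,\qquad |d^{ij}_\ell|\ge\eta .$$

**Proposition 2.** *Let $\hat W$ be a release of an $\epsilon$-stationary $W$, and let $0<\theta\le1$. For a window $I_n$ and a pair $(i,j)$, set*
$$\mathcal E=\sum_{(i',j')\ne(i,j)}\nu^{i'j'}(I_n)+t+Nt^3+N\epsilon t^{-r}.$$

*(a) If $\mathcal E\le c\theta$, the window returns at most one point, and that point is within $C\mathcal E/\theta$ of $x_i$.*

*(b) Suppose that example $i$ is $\eta$-exposed through neuron $j$, that $t+\epsilon\le c\eta$, and that $\theta\le c\eta^r$. Then there is a window on which $(i,j)$ switches and which returns a point provided its $\mathcal E\le c\theta$.*

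It remains to show that different examples rarely switch in the same window. The difficulty is that the weights depend on the data, and there may be many stationary points.

### 3.1 Recovery of Every Sign Change

A solution of (1) is determined by its state at any one depth. Degenerate or simultaneous sign changes occur only on a null subset of a hyperplane in phase space. Following the flow to both ends of the network maps this subset to a null set of datasets, which handles all stationary points at once.

**Theorem 3.** *Let $r\ge2$, $N\ge2$ and $\lambda>0$, and use the square loss. For Lebesgue-almost every dataset $(x_i,y_i)_{i\le N}$ and every $R$, there is an $L_0$ with the following property. If $L\ge L_0$ and $\epsilon\le L^{-r-1}$, then on every release of every $\epsilon$-stationary point, the attack with $m=1$ and $\theta/N=1/\log L$:*

- *returns only points within $C\log L/L$ of a training input;*
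- *returns such a point for every example that has a sign change.*

The attacker needs to know neither $N$ nor $\lambda$. Suppose for instance that the inputs are positive and that the network fits the signs of noisy $\pm1$ one-versus-all targets. Every output then has a negative coordinate, so every training input is recovered.

*Remark.* The condition of a sign change cannot be dropped. For the ELU, let $S$ be the set of examples whose activations all stay positive. On $S$, the vectors $a_\ell$ and $b_\ell$ are fixed affine functions of $(x,y)$. Hence $G$ depends on these examples only through their first two moments. If $|S|\ge3$, mixing them by a small rotation of $\mathbb R^S$ that fixes the all-ones vector generically gives a different dataset with the same stationary point.

### 3.2 Recovery at Linear Depth

The depth $L_0$ comes from a compactness argument and is not explicit. If we allow a small fraction of errors, we can reach the optimal order. We call the inputs *spread* if they are i.i.d. with a density bounded by $R$ and supported in the ball of radius $R$.

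**Theorem 4.** *Let the inputs be spread, and fix $\alpha\in(0,\frac12)$ and $\eta,\delta\in(0,1)$. There is a constant $C_*=C_*(w,\sigma,R,\eta,\delta)$ such that the following holds for all large $N$, whenever*
$$L\ge C_*N,\qquad \epsilon\le N^{-(r+1+\alpha)}/C_* .$$
*Run the attack with suitable $m,\theta$, which depend only on $N,L,w,\sigma,R,\eta,\delta$. With probability at least $1-e^{-\sqrt N}$ over the inputs, simultaneously for all labels, losses, $\epsilon$-stationary points and releases:*

- *it returns at most $C_*N$ points;*
- *all but $\delta N$ of them are within $N^{-\alpha}$ of a training input;*
- *all but $\delta N$ of the $\eta$-exposed inputs are within $N^{-\alpha}$ of a returned point.*

For $\alpha>1/w$, a list of this size chosen without the data would come this close to only $o(N)$ inputs. The loss enters only through the bound $|b_L^i|\le R$, so cross-entropy with a bounded trained readout is covered.

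Exposure is a mild requirement. With noisy labels, it is essentially enough that the neuron changing sign has non-negligible outgoing weights.

**Proposition 5.** *Use the square loss, and let $N\to\infty$ with $h,\epsilon\to0$. Both statements hold with probability tending to one.*

*(a) Let $r\ge2$, fix $\lambda,\eta_0,\delta>0$, and let the $(x_i,y_i)$ be i.i.d. with a bounded density of bounded support. For some fixed $\eta>0$ and every $\epsilon$-stationary $W$, all but $\delta N$ of the examples with a sign change at some $(\ell,j)$ satisfying $|W_\ell e_j|\ge\eta_0$ are $\eta$-exposed.*

*(b) Let $\sigma(0)=0$ and $r\geq1$. There are $\lambda,R,\eta$ and a spread distribution with the following property. For all labels in $[-2,-1]^w$, every $W$ with $\|W-G\|_\infty\le\epsilon$ and $\mathcal L(W)\le\mathcal L(0)$ is $\epsilon$-stationary and makes all $N$ examples $\eta$-exposed.*

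## 4 Limits of Reconstruction

The regularity that lets us cancel the smooth part of the weights also bounds the information they hold.

**Proposition 6.** *For $0<\xi\le\frac12$, there is a set $\mathcal V$ of uniformly bounded weight sequences, independent of the data and of $N$, with*
$$\log|\mathcal V|\le C\min\{L,\xi^{-1/(r+1)}\}\log(1/\xi),$$
*such that every $\xi$-stationary point is within $C\xi$ of $\mathcal V$ in $\|\cdot\|_\infty$. If $\sigma$ is smooth with bounded derivatives of every positive order, this holds for every $r\ge2$, with $C$ depending on $r$.*

**Theorem 7.** *Let the inputs be spread. Fix $A>0$ and $\alpha>1/w$, and put $\kappa=(\alpha w-1)/2$. For $N^{-A}\le\epsilon\le\frac12$, there is a rounding map $Q$ that moves every $\epsilon$-stationary point by at most $C\epsilon$ and has the following property.*

*Take any training algorithm, and any attacker who returns at most $N\log N$ points from $Q(W)$. For large $N$, with probability at least $1-1/N$, at most*
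$$C'\min\{L,\epsilon^{-1/(r+1)}\}+N^{1-\kappa}$$
*training inputs are within $N^{-\alpha}$ of a returned point. Here $C'$ may also depend on $A$ and $\alpha$. For smooth $\sigma$ as in Proposition 6, this holds for every $r\geq2$.*

*Proof.* Let $Q$ round to the nearest element of the set $\mathcal V$ for $\xi=\epsilon$. With $D=\min\{L,\epsilon^{-1/(r+1)}\}\ge1$, we have $|\mathcal V|\le N^{CAD}$.

Condition on the attacker's random seed. Each element of $\mathcal V$ then determines a list, whose $N^{-\alpha}$-neighborhood has probability $\pi\le CN^{-2\kappa}\log N$. For $q\ge N^{1-\kappa}$ and large $N$, this neighborhood contains $q$ or more inputs with probability at most $(eN\pi/q)^q\le N^{-\kappa q/2}$. Take $q=\lceil N^{1-\kappa}+2(CAD+1)/\kappa\rceil$ and sum over $\mathcal V$. ∎

We can now compare the two sides. Take $w\ge3$, an accuracy exponent $1/w<\alpha<1/2$, and the distribution of Proposition 5(b).

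**Depth:** At polynomial precision, recovering a constant fraction of the inputs requires $L=\Omega(N)$, and $L=O(N)$ suffices. The threshold is $\Theta(N)$ parameters.

**Precision:** The attack succeeds at $\epsilon\asymp N^{-(r+1+\alpha)}$, while rounding defeats every attack if $\epsilon N^{r+1}\to\infty$. For the ELU, the critical exponent lies between $3$ and $3+\alpha$, where $\alpha$ may be taken arbitrarily close to $1/w$.

**Smoothness:** For tanh, softplus or GELU and any spread inputs, take $r>A$. Rounding at precision $N^{-A}$ then limits every attacker to $o(N)$ inputs, whatever the depth.

## 5 Conclusion

In a deep ResNet with a kinked activation, standard weight decay records individual examples at the layers where their neurons change sign. Finite differences recover them with a number of parameters of optimal order in $N$.

Several questions remain. Our constants depend on the width and on $R$, so we do not obtain the dependence on dimension proposed in [4]. The two precision exponents differ by $\alpha$. For leaky ReLU we assume a bounded number of sign changes. The plain ReLU, which is not injective, and blocks with two trained matrices are not covered.

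## References

[1] N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.

[2] G. Buzaglo, N. Haim, G. Yehudai, G. Vardi, Y. Oz, Y. Nikankin, M. Irani. Deconstructing data reconstruction: multiclass, weight decay and general losses. NeurIPS, 2023.

[3] N. Loo, R. Hasani, M. Lechner, A. Amini, D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR, 2024.

[4] L. Iurada, S. Bombari, T. Tommasi, M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214.

[5] E. Tansley, R. Makhlouf, E. Massart, C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.

[6] Shen et al. Data reconstruction: identifiability and optimization with sample splitting. 2026.

[7] G. Smorodinsky, G. Vardi, I. Safran. Provable privacy attacks on trained shallow neural networks. arXiv:2410.07632.

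[8] Y. Refael, G. Smorodinsky, O. Lindenbaum, I. Safran. No prior, no leakage: revisiting reconstruction attacks in trained neural networks. arXiv:2509.21296.

[9] E. Tansley, C. Cartis. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.

[10] H. Owhadi. Do ideas have shape? Idea registration as the continuous limit of artificial neural networks. Physica D, 2023.

[11] A. Jacot, A. Kaiser. Hamiltonian mechanics of feature learning: bottleneck structure in leaky ResNets. CPAL, 2025.

[12] N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.

[13] L. Fowl, J. Geiping, W. Czaja, M. Goldblum, T. Goldstein. Robbing the Fed: directly obtaining private data in federated learning with modified models. ICLR, 2022.

[14] M. Š. Birman, M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sbornik, 1967.

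## A Proofs

### A.1 Basic Bounds

Let $W$ be $\epsilon$-stationary. Since $h\sum_\ell\|W_\ell\|\le R$, Grönwall's inequality bounds all $a^i_\ell$ and $b^i_\ell$. Hence $G$ and $W$ are bounded, and $a,b,G$ change by $O(h)$ per layer. It follows that
$$\|W_\ell-W_{\ell'}\|+|\dot a^{ij}_\ell-\dot a^{ij}_{\ell'}|+|d^{ij}_\ell-d^{ij}_{\ell'}|\le C(h|\ell-\ell'|+\epsilon). \tag{2}$$

For uniformly bounded weights $V$, let $F^V_\ell$ be the map from inputs to layer $\ell$. Each block is the identity plus a $Ch$-Lipschitz map, so $F^V_\ell$ is $C$-bi-Lipschitz. Grönwall's inequality also gives $|F^V_\ell(x)-F^W_\ell(x)|\le C\|V-W\|_\infty$ for $|x|\le R$.

**Lemma 8.** *For $n$ disjoint intervals of layers and any pair $(i,j)$, we have $\sum_I\nu^{ij}(I)\le C(1+n\epsilon)$.*

*Proof.* For $r=1$ this follows from the extra hypothesis. Let $r\ge2$, and list in order the intervals $J_1,J_2,\dots$ on which the pair switches.

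The piecewise linear interpolant of $a^{ij}$ has a zero in the convex hull of each $J_q$. Therefore $\dot a^{ij}$ takes a nonnegative and a nonpositive value on the hull $H_q$ of $J_q\cup J_{q+1}$. By (2), $\max_{J_q}|\dot a^{ij}|\le C(t_{H_q}+\epsilon)$. The lengths $t_{H_q}$ sum to at most $2$, and the last interval contributes $O(1)$. Finally, $|\dot a^{ij}|^{r-1}\le C|\dot a^{ij}|$. ∎

### A.2 Kinks

**Proof of Proposition 1.** Write $t=t_I$ in this proof. If $(i,j)$ does not switch, then $u^{ij}=v^{ij}=0$. If it does, then $|a^{ij}|\le t\max_I|\dot a^{ij}|$ on $I$. Taylor's theorem gives
$$|u^{ij}|\le Ct^r\nu^{ij},\qquad |(\sigma-\sigma^{ij})'(a^{ij})|\le Ct^{r-1}\nu^{ij},$$
and summing the second bound gives the bound on $v^{ij}$.

(1) *Comparison with a smooth system.* Fix $i$, drop it from the notation for $a,b,u,v,d$, and set $\zeta=t^r\sum_j\nu^{ij}$. Let $\tilde\phi$ be $\phi$ with $\sigma$ replaced by $\sigma^{ij}$ in coordinate $j$. Starting from the true values at $\ell_0$, define
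$$\tilde a_{\ell+1}=\tilde a_\ell+hW_\ell\tilde\phi(\tilde a_\ell),\qquad \tilde b_{\ell+1}=\tilde b_\ell-h\,D\tilde\phi(\tilde a_\ell)^TW_\ell^T\tilde b_{\ell+1}. \tag{3}$$
The second equation is solvable because $h$ is small, and both sequences are bounded.

We have $\phi(a_\ell)=\tilde\phi(a_\ell)+\sum_ju^j_\ell e_j$. Grönwall's inequality gives $a-\tilde a=O(t\zeta)$, so
$$\phi(a_\ell)-\tilde\phi(\tilde a_\ell)=\sum_ju^j_\ell e_j+O(t\zeta).$$
The difference $z=b-\tilde b$ satisfies
$$z_{\ell+1}=z_\ell-h\sum_j(\sigma-\sigma^{ij})'(a^j_\ell)\,d^j_\ell e_j+O(ht\zeta+h|z_{\ell+1}|).$$
Hence $z=O(\zeta)$. Summing the recursion and using (2) then gives
$$z_{\ell+1}=-\sum_jv^j_\ell d^j_{\ell_0}e_j+O((t+\epsilon)\zeta).$$
Insert these estimates in the identity
$$b_{\ell+1}\phi(a_\ell)^T-\tilde b_{\ell+1}\tilde\phi(\tilde a_\ell)^T=z_{\ell+1}\phi(a_\ell)^T+\tilde b_{\ell+1}\big(\phi(a_\ell)-\tilde\phi(\tilde a_\ell)\big)^T .$$
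Here $\phi(a_\ell)=\phi(a_{\ell_0})+O(t)$ and $\tilde b_{\ell+1}=b_{\ell_0}+O(t)$.

Let $\tilde G_\ell$ be the average over $i$ of $\tilde b_{\ell+1}\tilde\phi(\tilde a_\ell)^T$. Averaging the identity gives the claimed expansion with $\tilde G_\ell$ in place of $P(\ell h)$ and with error $O(t^{r+1}\bar\nu+\epsilon)$. In particular,
$$W-\tilde G=O(t^r\bar\nu+\epsilon). \tag{4}$$

(2) *The smooth system is nearly polynomial.* Call a bounded sequence on $I$ *$E$-flat* if it is within $O(E)$ of a polynomial in $h(\ell-\ell_0)$ of degree less than $k$ with bounded coefficients. For $E\ge t^k$, averages of $E$-flat sequences are $E$-flat, and so are smooth functions of them, by Taylor's theorem.

If $f$ is $E$-flat, then $h\sum_{\ell_0\le q<\ell}f_q$ and $h\sum_{\ell_0\le q\le\ell}f_q$ are $(tE+t^k)$-flat. Indeed, $h\sum_{q=0}^{n-1}(hq)^s$ is a polynomial in $hn$ with coefficients bounded uniformly in $h\le1$.

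Suppose that $W_\ell$ and all the sequences $\tilde a_\ell,\tilde b_{\ell+1}$ are $E$-flat. Summing (3) shows that $\tilde a_\ell$ and $\tilde b_{\ell+1}$ are $(tE+t^k)$-flat, and hence so is $\tilde G$. By (4), the supposition now holds with $tE+t^k+t^r\bar\nu+\epsilon$ in place of $E$.

Starting from $E=1$, we reach $E=t^k+t^r\bar\nu+\epsilon$ after $k$ rounds. One more round shows that $\tilde G$ is $(t^k+t^{r+1}\bar\nu+\epsilon)$-flat. Rewriting its polynomial in the variable $\ell h$ keeps the coefficients bounded. ∎

**Proof of Proposition 2.** Let $\Delta_n$ be the $k$-th difference used in $M_n$. It annihilates polynomials of degree less than $k$. Proposition 1 on $I_n$ therefore gives
$$M_n=\beta_n\,e_j\phi(a^i_{nm})^T+\beta_n'\,b^i_{nm}e_j^T+O(\mathcal E),\qquad \beta_n=-t^{-r}d^{ij}_{nm}\Delta_nv^{ij},$$
for some scalar $\beta'_n$. The second term affects only column $j$, and the last column of $M_n$ is $\beta_ne_j+O(\mathcal E)$.

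(a) Only row $j$ can pass the threshold. If it does, then $|\beta_n|\ge\theta/2$, and the ratios read by the attack equal $\sigma(a^{ij'}_{nm})+O(\mathcal E/\theta)$. Also $\beta_n\ne0$ forces $(i,j)$ to switch, so $a^{ij}_{nm}=O(t)$. The slope of $\sigma$ is bounded below on compact sets, so the row is not skipped and $\hat a=a^i_{nm}+O(\mathcal E/\theta)$.

The true activations satisfy $a_\ell=a_{\ell+1}-h\hat W_\ell\phi(a_{\ell+1})+O(h^2+h\epsilon)$. By Grönwall's inequality, the error after rewinding is $O(\mathcal E/\theta+h+\epsilon)=O(\mathcal E/\theta)$.

(b) Let the exposing sign change be at layer $\ell_*$. We treat $\dot a^{ij}_{\ell_*}>0$, the other case being symmetric. By (2), within $(k+4)m$ layers of $\ell_*$ we have $\dot a^{ij}\ge\eta/2$ and $|d^{ij}|\ge\eta/2$.

Let $n_0$ be the largest integer with $n_0m<\ell_*$, and consider the four windows $n=n_0-k+q$ for $q=1,\dots,4$. They exist because $t\le c\eta$. Since $k\ge4$, they all start at layers where $a^{ij}<0$. They therefore share one sequence $v=v^{ij}$, which vanishes up to layer $n_0m$.

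Near zero, $(\sigma_+-\sigma_-)'(s)$ is a nonzero multiple of $s^{r-1}(1+O(s))$. All nonzero increments of $v$ thus have the same sign. From layer $(n_0+3)m$ to layer $(n_0+4)m$ we have $a^{ij}\ge\eta t/2$, so
$$|v_{(n_0+4)m}|\ge c\,\eta^{r-1}t^r.$$
The four differences $\Delta_nv$ are obtained from $v_{(n_0+1)m},\dots,v_{(n_0+4)m}$ by a fixed triangular matrix with unit diagonal. One of the four windows therefore has $|\beta_n|\ge c'\eta^r$. If $\theta\le c'\eta^r/2$ and $\mathcal E\le c\theta$, its row $j$ passes the threshold, and by (a) it returns a point. ∎

### A.3 Almost Every Dataset

**Proof of Theorem 3.** (1) *The exceptional set.* Since $r\ge2$, the vector field in (1) is locally Lipschitz. Conservation of $\|G\|$ makes it grow at most linearly along each solution. The flow $\Phi_p$ on $\mathbb R^{2wN}$ therefore exists for all $p$ and is locally Lipschitz jointly in $p$ and the state.

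Let $\Pi^{ij}=\{a^{ij}=0\}$. Let $\Sigma^{ij}\subset\Pi^{ij}$ be the set where some other coordinate $a^{i'j'}$ vanishes, or where one of the following two quantities vanishes:
$$(G\phi(a^i))_j=\frac1N\sum_{i'}b^{i'j}\langle\phi(a^{i'}),\phi(a^i)\rangle,\qquad (G^Tb^i)_j=\frac1N\sum_{i'}\sigma(a^{i'j})\langle b^{i'},b^i\rangle .$$
The first is a nonzero linear form in $b$, since the coefficient of $b^{ij}$ is at least $1/N$. The second is a nonzero polynomial in $b$ whenever $\sigma(a^{i'j})\ne0$ for some $i'\ne i$. This holds for almost every $a$, because $N\ge2$ and $\sigma$ is injective. By Fubini's theorem, $\Sigma^{ij}$ is null in $\Pi^{ij}$.

Map $(p,z)\in[0,1]\times\Pi^{ij}$ to the dataset
$$x_i=a^i(\Phi_{-p}z),\qquad y_i=(a^i+\lambda b^i)(\Phi_{1-p}z).$$
This map is locally Lipschitz between spaces of the same dimension $2wN$, so it sends null sets to null sets. (The same principle is applied to a different map in [9].) For every $(i,j)$, discard the images of $[0,1]\times\Sigma^{ij}$ and $\{0,1\}\times\Pi^{ij}$.

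For a remaining dataset, take any solution of (1) with $a^i(0)=x_i$ and $a^i(1)+\lambda b^i(1)=y_i$. It meets each $\Pi^{ij}$ only at interior depths and outside $\Sigma^{ij}$.

(2) *Finite depth.* We claim that there are $\eta>0$ and $L_0$ with the following property. For $L\ge L_0$ and any $L^{-r-1}$-stationary $W$, the inequality $|a^{ij}_\ell|\le\eta$ at a layer $\ell<L$ implies
$$\eta\le\ell h\le1-\eta,\qquad |\dot a^{ij}_\ell|,|d^{ij}_\ell|\ge\eta,\qquad |a^{i'j'}_\ell|>\eta\ \text{ for all other pairs}.$$
Otherwise there is a sequence of counterexamples with $\eta\to0$ and $L\to\infty$. Their interpolated trajectories $(a,b)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence the trajectories converge uniformly, the offending indices are constant, and $\ell h$ converges to some $p$.

Since $W-G\to0$ and $\sigma'$ is continuous, the limit solves (1) with the boundary conditions above. At depth $p$ it lies in $\Pi^{ij}$, and either $p\in\{0,1\}$ or it lies in $\Sigma^{ij}$. This contradicts step (1).

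(3) *The attack.* With $m=1$, a pair that switches on a window has $|a^{ij}|\le Ch$ throughout it. For large $L$, step (2) shows that each window has at most one switching pair, and that every example with a sign change is $\eta$-exposed. Apply Proposition 2 to the switching pair, or to any pair if there is none. Then $\mathcal E\le3Nh$ and $\mathcal E/\theta\le3\log L/L$, and both claims follow. ∎

### A.4 Covering

**Proof of Proposition 6.** Rounding each entry to a multiple of $\xi$ gives the bound $CL\log(1/\xi)$. For the other bound we use an adaptive partition, as in [14].

Let $\Psi(I)=t_I^r(t_I+\bar\nu(I))$. By Proposition 1 with $k=r+1$, on $I$ the weights are within $C(\Psi(I)+\xi)$ of a polynomial of degree at most $r$ with bounded coefficients.

Scan the layers from the left, repeatedly cutting off the shortest interval with $\Psi>\xi$. Suppose this produces $n$ intervals and a remainder. Hölder's inequality and Lemma 8 give
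$$n\xi^{\frac1{r+1}}\le\sum_It_I^{\frac r{r+1}}\big(t_I+\bar\nu(I)\big)^{\frac1{r+1}}\le\big(C(1+n\xi)\big)^{\frac1{r+1}},$$
so $n\le C\xi^{-1/(r+1)}$. Split off the last layer of each of the $n$ intervals. We obtain at most $2n+1$ pieces, each of which is a single layer or has $\Psi\le\xi$. On each piece, $W$ is within $C\xi$ of a polynomial as above.

By (2), it suffices to describe $W$ on the multiples of $\lceil\xi L\rceil$, of which there are $O(1/\xi)$. On this grid, the endpoints of a piece and its coefficients rounded to precision $\xi$ take $O(\log(1/\xi))$ bits. This proves the bound. We keep only the sequences within $C\xi$ of some $\xi$-stationary point, so they are uniformly bounded.

For smooth $\sigma$, take $\sigma_-=\sigma_+=\sigma$. Then $u=v=0$, and the argument applies with any $r\ge2$. It does not use monotonicity of $\sigma$. ∎

### A.5 Linear Depth

**Proof of Theorem 4.** We use the following bound. If $Y_1,\dots,Y_N\in[0,K]$ are adapted and have conditional means at most $\mu$, then
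$$\mathbb P\Big(\sum_iY_i\ge3\mu N\Big)\le e^{-\mu N/K}. \tag{5}$$
It follows from Markov's inequality and $e^s\le1+2s$ on $[0,1]$.

Let $\tau\in(0,1)$ be a small constant, to be chosen last. The constants $C$ below do not depend on it. Fix $\alpha'\in(\alpha,\frac12)$ and set
$$m=\lfloor\tau L/N\rfloor,\qquad\theta=c\eta^r,\qquad\rho=c\theta N^{-\alpha},\qquad K=N^{\alpha'}.$$
If $C_*\ge1/\tau$, then $\tau/(2N)\le t\le\tau/N$. There are at most $1/t$ windows, so at most $2wN/\tau$ points are returned.

Let $\mathcal V$ be the set of Proposition 6 for $\xi=t\geq\epsilon$. Then $\log|\mathcal V|=O_\tau(\sqrt N\log N)$.

(1) *Fixed weights.* Fix $V\in\mathcal V$. Say that $x$ *visits* $(n,j)$ if $|F^V_{nm}(x)_j|\le C_1t$. Choose $C_1$ so that, whenever $W$ is within the covering distance of $V$, a switch of $(i,j)$ on $I_n$ under $W$ implies that $x_i$ visits $(n,j)$.

The vector $F^V_{nm}(x)$ has bounded density and bounded support. A given visit therefore has probability at most $Ct$, and two given visits in the same window have joint probability at most $Ct^2$. The number $Z(x)$ of visits has mean at most some constant $C_2\ge1$.

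Call $x$ *heavy* if $Z(x)>K$, and *light* otherwise. Apply (5) to $K\mathbf 1_{Z>K}$ and to $Z\mathbf 1_{Z\le K}$. Outside an event of probability $2e^{-N/K}$, there are at most $3C_2N/K$ heavy inputs, and the light inputs make at most $3C_2N$ visits.

Next, let $Y_i$ count the visits of $x_i$ whose window is also visited by an earlier light input, or by $x_i$ through another neuron. Set $Y_i=0$ instead if $x_i$ is heavy, or if the earlier light inputs have made more than $3C_2N$ visits. Then $Y_i\le K$, and its conditional mean is at most $CNt+Ct\le C\tau$. By (5), $\sum_iY_i\le C\tau N$ outside an event of probability $e^{-\tau N/K}$.

Call a window *crowded* if it has at least two light visits. In each crowded window, all but at most one of these visits are counted in $\sum_iY_i$. The crowded windows therefore contain at most $C\tau N$ light visits in total.

(2) *All stationary points.* Since $N/K=N^{1-\alpha'}$ grows faster than $\sqrt N\log N$, these conclusions hold for all $V\in\mathcal V$ with probability at least $1-e^{-\sqrt N}$ for large $N$. On this event, take any $\epsilon$-stationary $W$ and a nearest $V$.

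The windows split into $k+1$ families of disjoint intervals, and $\epsilon\le t$. By Lemma 8, each example has total load at most $C$ over all windows. Call a window *polluted* if the heavy examples have total load greater than $\rho$ on it. The number of polluted windows is at most $CN/(K\rho)=o(N)$.

(3) *Counting errors.* Take a window that is neither crowded nor polluted. Let $(i,j)$ be its light visitor, or any pair if it has none. The other pairs have total load at most $\rho$. For large $C_*$ and $N$,
$$\mathcal E\le\rho+t+Nt^3+(2/\tau)^rN^{-\alpha}/C_*\le4\rho .$$
By Proposition 2(a), any point returned by this window is within $N^{-\alpha}$ of $x_i$. The other windows return at most $C\tau N+o(N)$ points.

Proposition 2(b) assigns to each exposed example a window that it visits. The example can be missed only in three cases:

- It is heavy. There are $o(N)$ such examples.
- It is light and its window is crowded. There are at most $C\tau N$ such examples.
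- It is the only light visitor of a polluted window. There are $o(N)$ such examples.

Choosing $\tau$ with $C\tau\le\delta/2$ finishes the proof. ∎

### A.6 Exposure

**Proof of Proposition 5.** (a) Here constants may also depend on $\lambda$ and the distribution. We may assume $h,\epsilon\le\eta^2$. Take the set $\mathcal V$ for $\xi=\eta^2$, whose size is bounded independently of $N$ and $L$. Take also a grid of $O(1/\eta)$ layers that contains $0$ and $L-1$ and comes within depth $\eta$ of every layer. Since $r\ge2$, the variables $a,b,d$ of an example $(x,y)$ are Lipschitz in the weights.

Suppose that a sign change at $(\ell,j)$ with $|W_\ell e_j|\ge\eta_0$ fails one of the three exposure conditions. Compute $a$ and $d$ with the nearest $V\in\mathcal V$. By (2), for small $\eta$, some grid layer $q$ satisfies the corresponding one of the following:

- $q\in\{0,L-1\}$ and $|a^j_q|\le C\eta$;
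- $|a^j_q|\le C\eta^2$;
- $|a^j_q|\le C\eta$, $|d^j_q|\le C\eta$ and $|V_qe_j|\ge\eta_0/2$.

For fixed $V,q,j$, the first two events have probabilities $O(\eta)$ and $O(\eta^2)$, because $F_q^V$ is bi-Lipschitz. For the third, fix $x$. Then $b_{q+1}$ is affine in $y$, and its linear part has a bounded inverse. Hence $d^j_q$ is affine in $y$ with gradient of norm at least $c\eta_0$, and the event has probability $O(\eta^2/\eta_0)$.

The union over $q$ and $j$ has probability $O(\eta+\eta/\eta_0)$. Choose $\eta$ to make this at most $\delta/2$, and apply Hoeffding's inequality to each $V\in\mathcal V$.

(b) Here constants depend only on $w$ and $\sigma$. Let $\gamma=1/\lambda$ be small. Take $x=\gamma z$ with $z$ uniform on
$$\Big(\big[\tfrac14,\tfrac14+\gamma\big]\cup\big[\tfrac12,\tfrac12+\gamma\big]\Big)\times[0,1]^{w-1}.$$
With probability tending to one, each of the two clusters contains at least $N/3$ inputs. We may assume $h,\epsilon\le\gamma^4$.

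The inequality $\mathcal L(W)\le\mathcal L(0)$ bounds $h\sum_\ell\|W_\ell\|^2$. Grönwall's inequality gives $a=O(1)$ and $b=O(\gamma)$. Hence $W=O(\gamma)$, and then $a=O(\gamma)$. With $\bar y$ the mean label, it follows that
$$b^i_\ell=\gamma y_i+O(\gamma^2),\qquad\dot a^i_\ell=\gamma\bar y+O(\gamma^2).$$
Every coordinate is thus strictly decreasing, which gives the extra hypothesis for $r=1$. The first coordinate of each example changes sign at a depth in $[\frac19,\frac23]$, with speed at least $\gamma/2$.

At the layer where this happens for example $i$, we have $a^{i'1}=O(\gamma^2)$ for every $i'$ in the same cluster. In the other cluster, $a^{i'1}=\pm\gamma/4+O(\gamma^2)$ with a common sign. All inner products $\langle b^{i'},b^i\rangle$ lie between $c\gamma^2$ and $C\gamma^2$. Therefore
$$|d^{i1}|\ge\Big|\frac1N\sum_{i'}\sigma(a^{i'1})\langle b^{i'},b^i\rangle\Big|-C\epsilon\ge c\gamma^3-C\gamma^4 .$$
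Fix $\gamma$ small, take $\eta$ to be a small multiple of $\gamma^3$, and take $R$ large. ∎
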